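# Random embeddings for global optimization: Convergence results beyond a fixed subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Gaussian random embeddings usually rest on a fixed subspace or convex body inside the set of approximate minimizers. In a neural network, however, the flat directions of the loss turn with the weights. We show that such motion can be absorbed by a bounded number of extra dimensions when a separate block of variables drives it.

Suppose that an unconstrained continuous objective $f(\theta,v)$ depends on $v$ only through a $d_a$-dimensional subspace that varies measurably with $\theta$. Suppose also that, for almost every $\theta$, the global minimum is reached at some $v$ of size $o(\|\theta\|)$. Then an embedding of dimension $d\ge d_a+4$ contains a global minimizer with probability at least $1-1/(d-d_a-2)$.

We also prove a nonlinear counterpart of Borsuk–Ulam type. If a continuous map $\mathbb R^D\to\mathbb R^N$ changes sign under an orthogonal involution, then the Gaussian image of $S^{d-1}$, $d\ge N+6$, contains a zero with probability at least $1-2/(d-N-3)$.

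As an application, consider a sufficiently wide fully connected network of any fixed depth, with ReLU-like activation, $n$ distinct inputs and $K$ outputs. For almost all labels, the embedding dimension needed for exact interpolation is $nK+O(1)$.

# Chapter 1. Introduction

A random embedding replaces an optimization problem in $\mathbb R^D$ by its restriction to a random affine subspace of small dimension $d$. Much of the interest in this method comes from neural networks. Li, Farkhoor, Liu and Yosinski [12] found experimentally that the dimension needed to train a network changes little when it is made wider or deeper.

Makhlouf [13] proposed to model such losses by functions with anisotropic dimensionality (AD functions), which vary slowly orthogonally to a fixed subspace $\mathcal T$. The argument that network losses behave in this way [13, §3.4.2] obtains $\mathcal T$ from the leading singular vectors of a Jacobian. This Jacobian depends on the weights, so $\mathcal T$ moves, and the bounds of [13] do not apply to it. Nor can we assume that the motion is small, since a random embedding changes all the weights at once.

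This leads to the question studied here: do random embeddings still work when the low-dimensional structure moves?

## 1.1 Problem definition

Let $\mathcal X\subseteq\mathbb R^D$ be closed and let $f:\mathcal X\to\mathbb R$ be continuous, with finite infimum $f^*$. Given $p\in\mathbb R^D$ and a matrix $A\in\mathbb R^{D\times d}$ with independent standard normal entries, the reduced problem is

$$\min_{y\in\mathbb R^d} f(p+Ay)\quad\text{s.t.}\quad p+Ay\in\mathcal X. \tag{RP}$$

For $\varepsilon\ge0$, let $G_\varepsilon:=\{x\in\mathcal X: f(x)\le f^*+\varepsilon\}$. As in [3], (RP) is *$\varepsilon$-successful* if $p+\operatorname{range}(A)$ meets $G_\varepsilon$. We seek lower bounds on the probability of this event. We do not study the cost of solving (RP).

## 1.2 State of the art

If $\mathcal X=\mathbb R^D$ and $f$ depends only on a fixed $d_e$-dimensional projection, then $d\ge d_e$ suffices almost surely [18]. Cartis, Massart and Otemissov [3] treat Lipschitz objectives by placing a ball in $G_\varepsilon$, and [13] uses an ellipsoid. Both rely on conic integral geometry [1]. That theory, including its recent advances [6, 9], concerns convex cones.

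Larsen, Fort, Becker and Ganguli [10] apply Gordon's theorem [7] to general sublevel sets. This gives a condition under which the subspace misses the set. As they point out, the converse only guarantees that it meets the convex hull.

Subag [17] studies zero sets of Gaussian polynomial systems by a second moment argument, for particular distributions of the equations. Montanari and Zhong [16] prove interpolation results for two-layer networks in the lazy regime, under distributional assumptions on the data. We know of no earlier result that locates the embedding threshold of a nonlinear network to within an additive constant.

## 1.3 Contributions

We prove three lower bounds, whose loss factors do not depend on $D$.

- **Moving subspaces (Theorem 3.2.1).** The subspace may depend in any measurable way on a separate block of variables. Under a solvability and growth condition, the theorem of [18] survives with $m\ge4$ extra dimensions and failure probability at most $1/(m-2)$. There is a quantitative version for slow variation.
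- **Reflection symmetry (Theorem 3.2.2).** Any $N$ continuous equations that change sign under one orthogonal involution have a solution on the embedded sphere, except with probability $2/(d-N-3)$, for $d\ge N+6$.
- **Frozen variables (Theorem 3.2.3).** For every continuous objective, embedding all variables in dimension $d\ge d_2+3$ is at least $1-d_2/(d-2)$ times as likely to succeed as embedding one block in dimension $d_2$. In this comparison the search radius is fixed, and the other block is frozen at a Gaussian value of the same scale.

Section 3.4 derives the threshold $nK+O(1)$ for wide networks with a trained output layer. It does the same for the two-layer network of [13], whose output layer is fixed, provided the output weights come in opposite pairs of invertible blocks.

All three bounds follow from one inequality for the graph of a random rotation (Theorem 2.3.1). Several ingredients have classical origins. Energy and second moment arguments for intersections are standard [14], and the gain from large representations is the mechanism behind quasirandom groups [8]. Lemma 2.2.1 is a Morse index estimate of a familiar kind [11]. The Hessian computation that follows it resembles those for minimal submanifolds [4].

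# Chapter 2. Theoretical background

Throughout this chapter $d\ge3$, $S:=S^{d-1}$, and $\sigma$ is the uniform probability measure on $S$. The matrix $O$ is Haar distributed on the orthogonal group $O(d)$. We write $(a)_j:=a(a+1)\cdots(a+j-1)$.

## 2.1 Spherical harmonics

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, with a real orthonormal basis $(Y_{ja})_a$. Together these bases form an orthonormal basis of $L^2(\sigma)$.

**Proposition 2.1.1** (Classical; see [2])

(i) $\dim\mathcal H_j\ge (d-1)_j/j!$.

(ii) $\sum_aY_{ja}(z)Y_{ja}(z')=\dim\mathcal H_j\cdot P_j(\langle z,z'\rangle)$, where
$$P_j(t)=\mathbb E\big[(t+i\xi\sqrt{1-t^2})^j\big]$$
and $\xi$ is a coordinate of a uniform point of $S^{d-2}$.

(iii) Averaging over caps of a given radius acts on $\mathcal H_j$ as a scalar in $[-1,1]$.

(iv) The functions $O\mapsto\int Y_{ja}(u)Y_{jb}(Ou)\,d\sigma(u)$ are pairwise orthogonal in $L^2(O(d))$, with squared norms $1/\dim\mathcal H_j$.

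Part (iv) is Schur orthogonality for the inequivalent, absolutely irreducible representations $\mathcal H_j$.

## 2.2 Energy

**Definition 2.2.1** The energy of a finite positive measure $\mu$ on $S$ is
$$I(\mu):=\iint\frac{d\mu(z)\,d\mu(z')}{1-\langle z,z'\rangle}.$$

**Example 2.2.1** Let $E$ be a subspace of dimension $m\ge4$, and let $c\perp E$ with $q:=\|c\|^2<1$. Let $\nu$ be the uniform probability measure on $\Sigma:=c+\sqrt{1-q}\,(S\cap E)$. For every $z\in\Sigma$,

$$\int\frac{d\nu(z')}{1-\langle z,z'\rangle}=\frac1{1-q}\,\mathbb E\frac1{1-t}=\frac1{1-q}\cdot\frac{m-2}{m-3}. \tag{2.1}$$

Here $t$ is a coordinate of a uniform point of $S^{m-1}$. By symmetry $\mathbb E(1-t)^{-1}=\mathbb E(1-t^2)^{-1}$, and $1-t^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$.

The value in (2.1) does not involve $d$. Almost the same bound holds for the zero set of any odd map, however irregular.

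**Theorem 2.2.1** Let $F:S\to\mathbb R^N$ be continuous and odd, with $m:=d-N\ge6$. Then $Z:=F^{-1}(0)$ carries a probability measure $\mu$ with
$$I(\mu)\le\frac{m-3}{m-5}.$$

The set $Z$ is compact, symmetric and, by the Borsuk–Ulam theorem, nonempty. The proof requires a lemma.

**Lemma 2.2.1** For every smooth even $\psi:S\to\mathbb R$, there are $z\in S$ and orthonormal tangent vectors $e_1,\dots,e_{m-1}$ at $z$ such that
$$\psi(z)\ge\min_Z\psi\quad\text{and}\quad\sum_{i=1}^{m-1}\operatorname{Hess}\psi(z)[e_i,e_i]\ge0 .$$

*Proof.* There is no continuous odd map $Z\to S^{m-2}$. Otherwise, extend it to a continuous map $S\to\mathbb R^{m-1}$ and let $H$ be the odd part of the extension. Then $(F,H):S\to\mathbb R^{d-1}$ is odd and has no zero, contradicting Borsuk–Ulam.

By compactness, the conclusion of the lemma passes to $C^2$ limits. We may therefore assume that $\psi$ is a Morse function on $\mathbb{RP}^{d-1}$. Choose $\lambda<\min_Z\psi$ such that $[\lambda,\min_Z\psi)$ contains no critical value. By Morse theory applied to $-\psi$ [15, §3], the set $M:=\{\psi\ge\lambda\}/\pm$ has the homotopy type of a CW complex with one cell for each critical point in $M$. The dimension of that cell is the number of positive eigenvalues of the Hessian.

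Suppose that all cells have dimension at most $m-2$. By cellular approximation, the inclusion $M\to\mathbb{RP}^{d-1}$ is homotopic to a map into $\mathbb{RP}^{m-2}$. Lifting the homotopy gives an odd map $\{\psi\ge\lambda\}\to S^{m-2}$. This is impossible, because $Z\subseteq\{\psi\ge\lambda\}$.

Hence some critical point in $M$ has at least $m-1$ positive eigenvalues. Its value is at least $\min_Z\psi$ by the choice of $\lambda$. □

*Proof.* (Theorem 2.2.1) Fix $0<r<1$ and put
$$\kappa(t):=\frac1{1-rt},\qquad I_r(\mu):=\iint\kappa(\langle z,z'\rangle)\,d\mu\,d\mu .$$
By weak compactness, $I_r$ has a minimizer $\mu_r$ among the symmetric probability measures on $Z$. The potential $\psi(z):=\int\kappa(\langle z,z'\rangle)\,d\mu_r(z')$ is smooth, positive and even. Varying $\mu_r$ towards $(\delta_z+\delta_{-z})/2$ shows that $\psi\ge I_r(\mu_r)$ on $Z$.

Take $z,e_1,\dots,e_{m-1}$ from Lemma 2.2.1. Fix $z'\in S$ and let $t=\langle z,z'\rangle$. The second derivatives of $\kappa(\langle\cdot,z'\rangle)$ along the great circles through $z$ in the directions $e_i$ add up to
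$$\kappa''(t)\sum_i\langle e_i,z'\rangle^2-(m-1)t\kappa'(t).$$
We have $\kappa'=r\kappa^2$, $\kappa''=2r^2\kappa^3$, and
$$r^2\sum_i\langle e_i,z'\rangle^2\le r^2(1-t^2)\le1-r^2t^2 .$$
The sum of second derivatives is therefore at most
$$\big(2(1+rt)-(m-1)rt\big)\kappa^2=(m-3)\kappa-(m-5)\kappa^2 .$$
Integrating in $z'$ against $\mu_r$ and using Jensen's inequality gives
$$0\le(m-3)\psi(z)-(m-5)\psi(z)^2.$$
Thus $I_r(\mu_r)\le\psi(z)\le(m-3)/(m-5)$.

For a symmetric measure, $I_r(\mu)=\iint(1-r^2\langle z,z'\rangle^2)^{-1}d\mu\,d\mu$, which increases to $I(\mu)$ as $r\uparrow1$. Let $\mu$ be a weak limit point of $\mu_r$ as $r\uparrow1$. Then $I_s(\mu)\le(m-3)/(m-5)$ for every $s<1$, and the result follows. □

## 2.3 The graph of a random rotation

For a closed set $\Gamma\subseteq S\times S$, define
$$\operatorname{hit}(\Gamma):=\mathbb P\big[(u,Ou)\in\Gamma\text{ for some }u\in S\big].$$
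Let $\Gamma^t$ be the closed $t$-neighbourhood of $\Gamma$, for the maximum of the two Euclidean distances. By compactness,

$$\operatorname{hit}(\Gamma^t)\downarrow\operatorname{hit}(\Gamma)\quad\text{as }t\downarrow0. \tag{2.2}$$

**Theorem 2.3.1** Let $\pi$ be a nonzero finite positive measure concentrated on $\Gamma$. Then
$$\operatorname{hit}(\Gamma)\ge\frac{\pi(\Gamma)^2}{\mathcal E(\pi)},\qquad \mathcal E(\pi):=\sum_{j\ge0}\frac1{\dim\mathcal H_j}\sum_{a,b}\Big(\int Y_{ja}(u)Y_{jb}(z)\,d\pi(u,z)\Big)^2 .$$

*Proof.* Smooth $\pi$ by averaging over caps of radius $t$ in each variable. This gives a bounded density $h\ge0$ with respect to $\sigma\otimes\sigma$, which vanishes outside $\Gamma^t$. Put
$$X_h(O):=\int h(u,Ou)\,d\sigma(u).$$
If $u$ is uniform and independent of $O$, then $(u,Ou)$ has law $\sigma\otimes\sigma$. Hence $\mathbb EX_h=\pi(\Gamma)$. By Jensen's inequality, $h\mapsto X_h$ is a contraction from $L^2(\sigma\otimes\sigma)$ to $L^2(O(d))$.

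This contraction annihilates $Y_{ja}\otimes Y_{lb}$ when $j\ne l$. It sends $Y_{ja}\otimes Y_{jb}$ to the corresponding function in Proposition 2.1.1(iv). Expanding $h$ and using parts (iii) and (iv), we obtain $\mathbb EX_h^2\le\mathcal E(\pi)$. By Cauchy–Schwarz,
$$\operatorname{hit}(\Gamma^t)\ge\mathbb P[X_h>0]\ge\pi(\Gamma)^2/\mathcal E(\pi).$$
Now apply (2.2). □

The first consequence involves each section $\Gamma_u:=\{z:(u,z)\in\Gamma\}$ separately. The way in which the sections move plays no role.

**Corollary 2.3.1** Let $(\mu_u)_{u\in S}$ be a Borel family of positive measures of mass at most one, not almost all zero, with $\mu_u$ concentrated on $\Gamma_u$. Then
$$\operatorname{hit}(\Gamma)\ge\frac{\big(\int\mu_u(S)\,d\sigma(u)\big)^2}{\int I(\mu_u)\,d\sigma(u)} .$$

*Proof.* Take $d\pi=d\mu_u(z)\,d\sigma(u)$. Bessel's inequality in the variable $u$ gives $\mathcal E(\pi)\le\int\sum_jc_j(u)\,d\sigma(u)$, where
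$$c_j(u):=\frac1{\dim\mathcal H_j}\sum_b\Big(\int Y_{jb}\,d\mu_u\Big)^2=\iint P_j(\langle z,z'\rangle)\,d\mu_u\,d\mu_u .$$
For $0<r<1$, Proposition 2.1.1(ii) yields
$$\sum_jr^jP_j(t)=\mathbb E\operatorname{Re}\frac1{1-rt-ir\xi\sqrt{1-t^2}}\le\frac1{1-rt}\le\frac1{r(1-t)} .$$
So $\sum_jr^jc_j(u)\le I(\mu_u)/r$. Since $c_j(u)\ge0$, letting $r\uparrow1$ gives $\sum_jc_j(u)\le I(\mu_u)$. Apply Theorem 2.3.1. □

**Corollary 2.3.2** Let $E_1,E_2$ be independent uniform subspaces of $\mathbb R^d$, of dimensions $d_1,d_2\ge1$ with $d\ge d_1+d_2+2$. Let $\beta:=\mathbb P[\Gamma\cap(E_1\times E_2)\neq\emptyset]$. Then
$$\operatorname{hit}(\Gamma)\ge\beta\prod_{i=1}^{d_1}\Big(1-\frac{d_2}{d-1-i}\Big).$$

*Proof.* Assume $\beta>0$. Whenever the intersection is nonempty, select its lexicographically smallest point. This selection is Borel, and its distribution is a measure $\pi$ of mass $\beta$ on $\Gamma$.

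Let $h\in\mathcal H_j\otimes\mathcal H_j$ have norm one. On $(S\cap E_1)\times(S\cap E_2)$, it is the restriction of a polynomial that is homogeneous of degree $j$ in each variable. These restrictions form a space of dimension
$$b_j:=\frac{(d_1)_j(d_2)_j}{(j!)^2}.$$
The space is invariant under the transitive action of $O(E_1)\times O(E_2)$, so the squares of an orthonormal basis add up to the constant $b_j$. Hence the maximum of $h^2$ on this product of spheres is at most $b_j$ times its mean there.

That mean has expectation one over $E_1,E_2$. Thus $\int h^2d\pi\le b_j$, and $(\int h\,d\pi)^2\le\beta b_j$. Maximizing over $h$ and using Proposition 2.1.1(i), we obtain
$$\mathcal E(\pi)\le\beta\sum_j\frac{(d_1)_j(d_2)_j}{(d-1)_j\,j!}=\beta\prod_{i=1}^{d_1}\frac{d-1-i}{d-1-i-d_2}.$$
The equality is Gauss's evaluation of ${}_2F_1(d_1,d_2;d-1;1)$. Apply Theorem 2.3.1. □

# Chapter 3. Functions with moving anisotropic dimensionality

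## 3.1 Definition and motivation

Fix an orthogonal splitting $\mathbb R^D=\mathbb R^{D_1}\times\mathbb R^{D_2}$ and write $x=(\theta,v)$. The law of $A$ is rotation invariant, so the splitting need not be aligned with the coordinates or known to the user.

**Definition 3.1.1** A continuous function $f:\mathbb R^D\to\mathbb R$ has *moving anisotropic dimensionality at most $d_a$*, with constant $L_2\ge0$, if there is a Borel family of $d_a$-dimensional subspaces $\mathcal T(\theta)\subseteq\mathbb R^{D_2}$ such that
$$|f(\theta,v+\xi)-f(\theta,v)|\le L_2\|\xi\|\quad\text{for all }\theta,\ v\text{ and all }\xi\in\mathbb R^{D_2}\text{ with }\xi\perp\mathcal T(\theta).$$

The AD functions of [13] satisfy this with $D_1=0$. We impose no bound on the variation of $f$ in $\theta$ or along $\mathcal T(\theta)$.

**Example 3.1.1** Let $D_1=D_2$, $Q(x):=\langle\theta,v\rangle$ and $f:=|Q-1|$. The definition holds with $d_a=1$, $L_2=0$ and $\mathcal T(\theta)=\operatorname{span}(\theta)$ for $\theta\neq0$.

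No inscribed ellipsoid detects this structure. If $c$ and $c\pm x$ lie in $G_\varepsilon$, then
$$Q(x)=\tfrac12\big(Q(c+x)+Q(c-x)\big)-Q(c)\le2\varepsilon.$$
On the subspace $\{\theta=v\}$ we have $Q(x)=\|x\|^2/2$. So every ellipsoid in $G_\varepsilon$ has at least $D/2$ semi-axes of length at most $2\sqrt\varepsilon$.

## 3.2 Lower bounds

### 3.2.1 Problem definition and assumptions

Write $p=(p_1,p_2)$, and let $A_1,A_2$ be the corresponding row blocks of $A$. For a closed set $G\subseteq\mathbb R^D$ and a radius $\rho>0$, put
$$s_\rho(G,d):=\mathbb P\big[p+\rho Au\in G\text{ for some }u\in S^{d-1}\big].$$
The probability that (RP) is $\varepsilon$-successful is at least $s_\rho(G_\varepsilon,d)$, for every $\rho$.

**Proposition 3.2.1** Let $\Gamma(A):=\{(u,z)\in S\times S:p+\rho(A_1u,A_2z)\in G\}$. Then
$$s_\rho(G,d)=\mathbb E\operatorname{hit}(\Gamma(A)).$$

*Proof.* If $O$ is independent of $A$, then $(A_1,A_2O)$ has the law of $(A_1,A_2)$. Condition on $A$. □

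The following assumption says that the problem can be solved in the second block for the values of $\theta$ in a set $\Theta$. It is used only in Corollaries 3.2.1 and 3.2.2.

**Assumption 3.2.1** We have $\mathcal X=\mathbb R^D$, and $f$ satisfies Definition 3.1.1 with $d_a\ge1$. There are $\varepsilon_0\ge0$, a Borel set $\Theta\subseteq\mathbb R^{D_1}$ and a Borel map $v^*:\mathbb R^{D_1}\to\mathbb R^{D_2}$ such that $f(\theta,v^*(\theta))\le f^*+\varepsilon_0$ for $\theta\in\Theta$. We write
$$\alpha(\rho,\Delta):=\mathbb P\big[\theta\in\Theta,\ \|v^*(\theta)-p_2\|\le\Delta\big],\qquad\theta\sim\mathcal N(p_1,\rho^2I).$$

### 3.2.2 Lower bound using a moving subspace

**Theorem 3.2.1** Let $G$ be closed. Let $v^*(\theta)\in\mathbb R^{D_2}$ and the orthogonal projector $\Pi(\theta)$ of rank $d_a\ge1$ in $\mathbb R^{D_2}$ be Borel functions of $\theta$. Suppose that $m:=d-d_a\ge4$. For independent $\theta\sim\mathcal N(p_1,\rho^2I)$ and $g\sim\mathcal N(0,I_{D_2})$, define
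$$\tilde x:=\big(\theta,\ \Pi v^*+(I-\Pi)(p_2+\rho g)\big),\qquad w(\theta):=\Big(1-\frac{\|\Pi(v^*-p_2)\|^2}{(m-1)\rho^2}\Big)_+ .$$
Then

$$s_\rho(G,d)\ge\Big(1-\frac1{m-2}\Big)\,\mathbb E\big[w(\theta)\mathbf 1\{\tilde x\in G\}\big]. \tag{3.1}$$

*Proof.* Write $\Pi=UU^\top$, where $U(\theta)$ is Borel and has orthonormal columns. For $\theta\in\mathbb R^{D_1}$ and $B\in\mathbb R^{D_2\times d}$, set
$$b:=U^\top(v^*-p_2)/\rho,\qquad M:=U^\top B,\qquad q:=\|M^+b\|^2 .$$

Suppose that $M$ has rank $d_a$ and $q<1$. Then $\Sigma:=\{z\in S:Mz=b\}$ is a sphere as in Example 2.2.1, with $E=\ker M$ and uniform measure $\nu$. Let $\mu_{\theta,B}$ be the restriction of
$$(1-q)\frac{m-3}{m-2}\,\nu$$
to $\{z:(\theta,p_2+\rho Bz)\in G\}$. In all other cases let $\mu_{\theta,B}=0$.

By (2.1), the potential of $\mu_{\theta,B}$ is at most one on $\Sigma$. Consequently $I(\mu_{\theta,B})\le\mu_{\theta,B}(S)$. Corollary 2.3.1 gives
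$$\operatorname{hit}(\Gamma(A))\ge\int\mu_{p_1+\rho A_1u,\,A_2}(S)\,d\sigma(u).$$
For each $u$, the vector $A_1u$ is standard normal and independent of $A_2$. Hence $s_\rho(G,d)\ge\mathbb E\mu_{\theta,B}(S)$, with $B$ Gaussian and independent of $\theta$.

Given $\theta$, the matrices $M$ and $(I-\Pi)B$ are independent. For $z\in\Sigma$,
$$p_2+\rho Bz=\Pi v^*+(I-\Pi)(p_2+\rho Bz).$$
Given $(\theta,M)$, the right-hand side has the same law as the second block of $\tilde x$ given $\theta$. Therefore
$$\mathbb E[\mu_{\theta,B}(S)\mid\theta]=\frac{m-3}{m-2}\;\mathbb E[(1-q)_+\mid\theta]\;\mathbb P[\tilde x\in G\mid\theta].$$
Finally, $q=b^\top(MM^\top)^{-1}b$, and the inverse Wishart matrix $(MM^\top)^{-1}$ has mean $I/(m-1)$. Jensen's inequality gives $\mathbb E[(1-q)_+\mid\theta]\ge w(\theta)$. □

**Corollary 3.2.1** Suppose Assumption 3.2.1 holds with $L_2=0$, and let $d\ge d_a+4$. Then
$$\mathbb P[\text{(RP) is }\varepsilon_0\text{-successful}]\ge\alpha_\infty\Big(1-\frac1{d-d_a-2}\Big),\qquad\alpha_\infty:=\inf_{t>0}\limsup_{\rho\to\infty}\alpha(\rho,t\rho).$$
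If $\Theta$ has full measure and $\|v^*(\theta)\|=o(\|\theta\|)$ as $\|\theta\|\to\infty$, then $\alpha_\infty=1$.

*Proof.* Let $\Pi$ project onto $\mathcal T(\theta)$. If $\theta\in\Theta$ and $\|v^*-p_2\|\le t\rho$, then $\tilde x\in G_{\varepsilon_0}$ and $w\ge1-t^2$. Apply (3.1), then let $\rho\to\infty$ and $t\to0$. Under the growth condition, $v^*(p_1+\rho g_1)/\rho\to0$ for almost every $g_1\in\mathbb R^{D_1}$, which gives the last claim. □

**Corollary 3.2.2** Suppose Assumption 3.2.1 holds with $\varepsilon_0=\varepsilon/2$. Let $m=d-d_a\ge4$, $0<\delta<1$, $\Delta>0$ and $\rho:=\Delta/\sqrt{\delta(m-1)}$. If

$$L_2\Delta\Big(1+\frac{\sqrt{D_2}+\sqrt{2\log(1/\delta)}}{\sqrt{\delta(m-1)}}\Big)\le\frac\varepsilon2, \tag{3.2}$$

then (RP) is $\varepsilon$-successful with probability at least $(1-\delta)^2\big(1-\frac1{m-2}\big)\alpha(\rho,\Delta)$.

*Proof.* On the event defining $\alpha(\rho,\Delta)$, we have $w\ge1-\delta$ and
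$$f(\tilde x)\le f^*+\varepsilon/2+L_2(\Delta+\rho\|g\|).$$
Independently, $\|g\|\le\sqrt{D_2}+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. Apply (3.1). □

### 3.2.3 Lower bound using a reflection

Linearity in the second block can be replaced by a symmetry.

**Theorem 3.2.2** Let $F:\mathbb R^D\to\mathbb R^N$ be continuous. Suppose that $F(Jx)=-F(x)$ for all $x$, where $J$ is orthogonal and $J^2=I$. If $d\ge N+6$, then
$$\mathbb P\big[F(Au)=0\text{ for some }u\in S^{d-1}\big]\ge1-\frac2{d-N-3}.$$

*Proof.* Split $\mathbb R^D$ into the $+1$ and $-1$ eigenspaces of $J$, so that $F(\theta,-v)=-F(\theta,v)$. Take $p=0$, $\rho=1$ and $G=F^{-1}(0)$, and fix $A$. Every section of $\Gamma=\Gamma(A)$ is the zero set of an odd map $z\mapsto F(A_1u,A_2z)$.

Partition $S$ into finitely many Borel sets of diameter at most $t$, and choose a point $u_i$ in each. For $u$ in the $i$th set, let $\mu_u$ be the measure on $\Gamma_{u_i}$ given by Theorem 2.2.1. With $m=d-N$, Corollary 2.3.1 applied to $\Gamma^t$ gives
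$$\operatorname{hit}(\Gamma^t)\ge\frac{m-5}{m-3}.$$
Conclude by (2.2) and Proposition 3.2.1. □

For $J=-I$, the Borsuk–Ulam theorem gives a zero for every $A$ as soon as $d>N$. For other involutions, $\operatorname{range}(A)$ is generally not invariant under $J$, so the restricted map need not be odd.

### 3.2.4 Lower bound using a frozen block

The last bound requires no structure. Let $B_i\in\mathbb R^{D_i\times d_i}$ be independent Gaussian matrices, and define
$$s_\rho(G,d_1,d_2):=\mathbb P\big[p+\rho(B_1u,B_2z)\in G\text{ for some }u\in S^{d_1-1},\ z\in S^{d_2-1}\big].$$

**Theorem 3.2.3** For every closed $G$, all $d_1,d_2\ge1$ and all $d\ge d_1+d_2+2$,
$$s_\rho(G,d)\ge s_\rho(G,d_1,d_2)\prod_{i=1}^{d_1}\Big(1-\frac{d_2}{d-1-i}\Big).$$
In particular, freeze $\theta\sim\mathcal N(p_1,\rho^2I)$ independently of $B_2$. Let $\beta$ be the probability that $(\theta,p_2+\rho B_2z)\in G$ for some $z\in S^{d_2-1}$. Then, for $d\ge d_2+3$,
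$$s_\rho(G,d)\ge\Big(1-\frac{d_2}{d-2}\Big)\beta .$$

*Proof.* Apply Corollary 2.3.2 to $\Gamma(A)$ and take expectations. In orthonormal bases of $E_1$ and $E_2$, the restrictions of $A_1$ and $A_2$ have the joint law of $B_1$ and $B_2$. For the second statement take $d_1=1$ and keep only $u=1$. □

## 3.3 Analysis of the lower bounds

**The number of dimensions.** Let $f(x)=\|U^\top(x-x^*)\|$, where $U$ has $d_a$ orthonormal columns and $f(p)>0$. For $d<d_a$, the subspace almost surely contains no minimizer. On the other hand, when $\alpha_\infty=1$, Corollary 3.2.1 gives probability at least $1/2$ at $d=d_a+4$ and $9/10$ at $d=d_a+12$. The worst-case dimension for success with probability $1/2$ is thus determined to within four. At $d=d_a+4$, the probability that $T$ independent embeddings all fail is at most $2^{-T}$.

**Probability one is impossible.** Consider Example 3.1.1 with $p=0$ and $v^*(\theta)=\theta/\|\theta\|^2$, so that $\alpha_\infty=1$. For every $d\le D/2$, the form $y\mapsto\langle A_1y,A_2y\rangle$ is negative definite on a nonempty open set of matrices $A$. For these matrices, $f\ge1$ on the whole subspace. Taking $F=Q$ shows that Theorem 3.2.2 must also allow failure.

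**A growth condition is necessary.** Let $D_2=1$, $p=0$ and $f(\theta,v)=\big|v-1-\|\theta\|\big|$. Here $d_a=1$, but $v^*$ grows linearly. For $\varepsilon<1$, every point of $G_\varepsilon$ has $v>\|\theta\|$. Success therefore forces the projection of $e_D$ onto $\operatorname{range}(A)$ to have squared norm above $1/2$. For $d\le D$, this squared norm has mean $d/D$, so the success probability is at most $2d/D$.

**The ratio of the Lipschitz constants.** For AD functions, [13] sets $\gamma=L_1/L_2$ and $l_1=\varepsilon/(2L_1)$. For fixed $\delta$, condition (3.2) takes the form
$$\gamma\ge C_\delta\,\frac\Delta{l_1}\Big(1+\sqrt{D_2/m}\Big).$$
The square root is needed even when the subspace is fixed. Take $p=0$, $\varepsilon\le L_1\Delta/2$ and
$$f(x)=L_1|x_1-\Delta|+L_2\|(x_2,\dots,x_D)\|.$$
Every point of $G_\varepsilon$ has $x_1\ge\Delta/2$ and $\|(x_2,\dots,x_D)\|\le\varepsilon/L_2$. The projection argument above, applied to $e_1$, bounds the success probability by
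$$\frac dD\Big(1+\frac{16\gamma^2l_1^2}{\Delta^2}\Big).$$
So the conjectured sufficient condition $\gamma\gtrsim\Delta/l_1$ of [13, Corollary 3.3.1] has the right dependence on $\Delta/l_1$, but its constant must grow with the dimension.

## 3.4 Applications

We are given $n\ge2$ inputs, the columns $x_i$ of a matrix $X$, and labels $Y\in\mathbb R^{K\times n}$. A network *interpolates* $Y$ if its matrix of outputs equals $Y$. We call a locally Lipschitz activation $\phi$ *ReLU-like* if $\phi(t)-t_+$ is bounded. ReLU, softplus and GELU are examples.

If $d<nK$, a locally Lipschitz image of $\mathbb R^d$ is a null set in $\mathbb R^{K\times n}$. By Fubini's theorem, for almost every $Y$, a locally Lipschitz model then interpolates in the random subspace with probability zero. We match this bound up to an additive constant, using a standard fact.

**Lemma 3.4.1** (Compare [5]) If $x_1,\dots,x_n$ are pairwise linearly independent, then the functions $g\mapsto\langle g,x_i\rangle_+$ are linearly independent modulo null sets.

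*Proof.* By continuity, a relation that holds almost everywhere holds everywhere. Choose a point of $x_i^\perp$ that lies on no other $x_l^\perp$. Only the $i$th function fails to be differentiable there, so its coefficient is zero. □

### 3.4.1 Networks with a trained output layer

Let the outputs be $V\Phi(\theta)$, where $V\in\mathbb R^{K\times k}$ and the feature matrix $\Phi(\theta)\in\mathbb R^{k\times n}$ is continuous in the hidden weights $\theta$. All the weights are embedded, starting from $p=(\theta_0,V_0)$.

**Theorem 3.4.1** Suppose that, for some $s\ge0$ and almost every $g$,
$$\rho^{-s}\Phi(\theta_0+\rho g)\to\Phi_\infty(g)\quad\text{as }\rho\to\infty.$$
Let $\alpha:=\mathbb P[\operatorname{rank}\Phi_\infty(g)=n]$ for standard normal $g$.

(i) For every $Y$ and every $d\ge nK+4$, the subspace contains weights interpolating $Y$ with probability at least
$$\alpha\Big(1-\frac1{d-nK-2}\Big).$$

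(ii) The hypothesis holds for a fully connected network with $H$ hidden layers, hidden biases and ReLU-like activation. In that case $\alpha$ depends only on the inputs and the widths. For fixed $H$ and fixed distinct inputs, $\alpha\to1$ as the smallest width tends to infinity.

*Proof.* (i) We may assume $\alpha>0$. Then $k\ge n$, and $f:=\frac12\|V\Phi(\theta)-Y\|_F^2$ has minimum zero.

By Gram–Schmidt, choose a Borel family of $n$-dimensional subspaces containing $\operatorname{range}\Phi(\theta)$. Let $\mathcal T(\theta)$ consist of the matrices whose rows lie in that subspace. Assumption 3.2.1 holds with
$$d_a=nK,\qquad L_2=\varepsilon_0=0,\qquad\Theta=\{\operatorname{rank}\Phi=n\},\qquad v^*(\theta)=Y\Phi(\theta)^+ .$$
If $\Phi_\infty(g)$ has rank $n$, the $n$th singular value of $\Phi(\theta_0+\rho g)$ is bounded away from zero for large $\rho$. Hence $v^*(\theta_0+\rho g)$ stays bounded. Fatou's lemma gives $\alpha_\infty\ge\alpha$, and Corollary 3.2.1 applies.

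(ii) By induction on $l$, the features of layer $l$, divided by $\rho^l$, converge to those of a bias-free ReLU network with standard Gaussian weights and inputs $(x_i,1)$. The biases after the first layer vanish in this limit. So the hypothesis holds with $s=H$. If the $x_i$ are distinct, the vectors $(x_i,1)$ are pairwise linearly independent.

Let $k_l$ be the widths. Let $\hat C_l$ be the Gram matrix of the limiting features of layer $l$, divided by $k_1\cdots k_l$, and let $C_0=\hat C_0$. Given $\hat C_{l-1}$, the rows of layer $l$ are, up to a common scalar, independent copies of $(\hat C_{l-1}^{1/2}\zeta)_+$, where $\zeta\sim\mathcal N(0,I_n)$. Chebyshev's inequality and induction give
$$\hat C_l\to C_l:=\mathbb E\big[(C_{l-1}^{1/2}\zeta)_+(C_{l-1}^{1/2}\zeta)_+^\top\big]\quad\text{in probability.}$$
By Lemma 3.4.1 and induction, $C_l$ is positive definite for $l\ge1$.

Let $a_k(C)$ be the probability that $k$ independent copies of $(C^{1/2}\zeta)_+$ span $\mathbb R^n$. It is nondecreasing in $k$. It is lower semicontinuous in $C$, because full rank is an open condition. Since $\alpha=\mathbb E\,a_{k_H}(\hat C_{H-1})$, we get $\liminf\alpha\ge a_k(C_{H-1})$ for every $k$. The right-hand side tends to one, because $C_H$ is positive definite. □

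For an approximate fit, $n$ can be replaced by the numerical rank of the features. This is a rigorous counterpart of the low-rank argument in [13], with singular vectors that are allowed to move.

**Corollary 3.4.1** Let $\Phi$ be continuous, $1\le r\le k$, $m:=d-rK\ge4$, $0<\delta<1$, $\Delta>0$ and $\rho:=\Delta/\sqrt{\delta(m-1)}$. Let $V^*(\theta)$ be Borel. Suppose that, with probability at least $\alpha$ over $\theta\sim\mathcal N(\theta_0,\rho^2I)$,
$$\|V^*\Phi-Y\|_F\le\eta,\qquad\|V^*-V_0\|_F\le\Delta,\qquad\sum_{i>r}\sigma_i(\Phi)^2\le\tau^2 .$$
Then, with probability at least $\alpha(1-\delta)^2(1-\frac1{m-2})$, the subspace contains weights with
$$\|V\Phi(\theta)-Y\|_F\le\eta+\tau\Delta\Big(1+\frac1\delta\sqrt{\frac K{m-1}}\Big).$$

*Proof.* Let $R(\theta)$ project onto a Borel choice of $r$ leading left singular vectors of $\Phi(\theta)$. Use Theorem 3.2.1 with $\Pi V=VR$. The residual at $\tilde x$ is
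$$(V^*\Phi-Y)+(V_0-V^*)(I-R)\Phi+\rho\,g(I-R)\Phi,$$
where $g$ is a $K\times k$ Gaussian matrix. On the stated event, $w\ge1-\delta$, and the first two terms have norms at most $\eta$ and $\tau\Delta$. By Markov's inequality, the third has norm at most $\rho\tau\sqrt{K/\delta}$ with conditional probability at least $1-\delta$. □

### 3.4.2 Networks with a fixed output layer

We finally consider the model of [13, §3.4.2]. The outputs are $V\phi(WX)$, and only $W$ is trained, so there is no output layer to serve as a linear block. We use the symmetry that exchanges neurons instead.

**Theorem 3.4.2** Let $\phi$ be ReLU-like and let the inputs be pairwise linearly independent. Suppose that
$$V=[V_1,\dots,V_\ell,-V_1,\dots,-V_\ell]$$
with invertible blocks $V_b\in\mathbb R^{K\times K}$. Let $d\ge nK+6$. There are constants $C,c>0$, depending only on $X$, $K$ and $d$, with the following property. With probability at least
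$$1-\frac2{d-nK-3}-Ce^{-c\ell},$$
the subspace $W_0+\operatorname{range}(A)$ contains weights interpolating $Y$, simultaneously for every $W_0$ and every $Y$.

For $K=1$, the condition on $V$ holds when half of the output weights equal $1$ and half equal $-1$.

*Proof.* Put $N=nK$ and $F(W):=V(WX)_+$. Let $W(y)$ be $Ay$ arranged as a matrix. Its $i$th row is $(A^{(i)}y)^\top$, with independent Gaussian matrices $A^{(i)}$.

Exchanging the two halves of the neurons is an orthogonal involution that changes the sign of $F$. By Theorem 3.2.2, with probability at least $1-2/(d-N-3)$, there is $u\in S$ with $F(W(u))=0$. We show that this zero survives perturbation.

*Step 1: sign patterns.* For a pattern $\omega\in\{-,0,+\}^{2K\ell\times n}$, let $R_\omega$ be the set of rows with no zero entry. Define the linear map
$$\Lambda_\omega(W):=V(\mathbf 1_{\{\omega=+\}}\circ WX),$$
where $\circ$ is the entrywise product. Call $\omega$ *good* if $\Lambda_\omega$ maps the matrices supported on the rows $R_\omega$ onto $\mathbb R^{K\times n}$.

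The hyperplanes $x_i^\perp$ cut the weight space of one neuron into finitely many open cells. Suppose that each cell contains all $K$ weight vectors of some block $V_b$. Then the pattern is good. Indeed, by invertibility of the blocks, the image contains $a\,(g^\top X)_+$ for every $a\in\mathbb R^K$ and every $g$ in a cell. These matrices span $\mathbb R^{K\times n}$ by Lemma 3.4.1.

Cover $S$ by finitely many caps $\{u:\langle u,u_0\rangle\ge1/2\}$. If $g$ lies in a given cell, every matrix close enough to $gu_0^\top$ maps the whole cap into that cell. So, for each cap and cell, the $K$ matrices $A^{(i)}$ of a block all do this with a fixed positive probability. The $\ell$ blocks are independent. By a union bound, except with probability $Ce^{-c\ell}$, the pattern of $W(u)X$ is good for every $u\in S$.

*Step 2: surjectivity.* Fix a good pattern $\omega$ and set
$$E_\omega:=\{y:(W(y)X)_{il}=0\text{ whenever }\omega_{il}=0\}.$$
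This subspace depends only on the $A^{(i)}$ with $i\notin R_\omega$. Given these, the $N\times d$ matrix of $y\mapsto\Lambda_\omega(W(y))$ has a density, because $\omega$ is good. Its restriction to $E_\omega$ therefore has rank $\min(N,\dim E_\omega)$ almost surely. There are finitely many patterns, so this holds for all good patterns at once.

Let $\omega$ be the pattern at the zero $u$. The restriction has $u\ne0$ in its kernel, so its rank is $N$. Let $M:\mathbb R^{K\times n}\to E_\omega$ be a linear right inverse. The pattern is constant near $u$ within $E_\omega$. Hence
$$F(W(u+M\eta))=\eta$$
for all $\eta$ in some closed ball centred at zero.

*Step 3: perturbation.* Since $\phi$ is ReLU-like, for any $W_0$ and $Y$ the continuous maps
$$\eta\mapsto\rho^{-1}\Big(V\phi\big((W_0+\rho W(u+M\eta))X\big)-Y\Big)$$
converge uniformly to the identity on this ball as $\rho\to\infty$. By Brouwer's fixed point theorem, they have a zero for large $\rho$. Such a zero gives interpolating weights in $W_0+\operatorname{range}(A)$. □

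# Chapter 4. Conclusion

The low-dimensional structure exploited by a random embedding need not be fixed. Under the solvability and growth conditions of Corollary 3.2.1, it may depend arbitrarily on a separate block of variables, at a cost of four dimensions for success with probability one half. For nonlinear equations, a single reflection symmetry has nearly the same effect. For the wide networks of Section 3.4, these results place the threshold for exact interpolation of generic labels at $nK+O(1)$.

These are existence results. The interpolating weights may be large, and the required width depends on the data. The dimensions measured in [12] concern approximate fitting and can be far below $nK$. For that regime, Corollary 3.4.1 gives only a sufficient condition.

Two questions remain open. We do not know the worst-case success probability for $d_a\le d\le d_a+3$, or whether the failure probability decays exponentially in $d-d_a$, uniformly in $d_a$.
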